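# Differentially private estimation in directed network models with an unknown link function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing private estimators of node parameters in directed network models require the link function to be known. We remove this requirement. For a network with $n$ nodes, degrees of order $D\ge\log^2 n$ and a link of smoothness $s\ge2$, the minimax rate for estimating the link under $\epsilon$-edge differential privacy is
$$(nD)^{-s/(2s+1)}+(nD\epsilon)^{-s/(s+1)}+(D\log n)^{-s/2}.$$
Our bounds match up to constants outside a narrow transition window, and up to a factor $(\log n)^{s/2}$ inside it. The last term is the price of the unknown node parameters, and it is present without privacy. We also give a polynomial-time private estimator of the node parameters that does not know the link. When $\epsilon^2D\to\infty$, it is asymptotically normal and attains the Cramér–Rao bound of the non-private model with a known link. The Probit model serves as an example.

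## 1 Introduction

The edges of a social network often record confidential relationships. Differential privacy (Dwork et al., 2006) protects them by requiring that no single edge has much influence on the distribution of what is published.

For models with node-specific parameters, the usual approach is to publish noisy degrees and solve moment equations. Karwa and Slavković (2016) justified this for the $\beta$-model, and Yan (2021) for the directed $p_0$ model. Pan, Hu and Li (2022) treated a general class of directed models in which the mean of an edge is $\mu(\alpha_i+\beta_j)$. Chang et al. (2024) studied edge flipping, and Mandal and Nandy (2026) obtained private minimax rates in the $\beta$-model.

All these results take the link function $\mu$ as given. In practice it is chosen by convention, and the meaning of every estimate depends on that choice. The moment equations cannot check it, because there are as many equations as node parameters.

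Little is known about an unknown link, even without privacy. Gao (2020) proved that the link and the node parameters are identified up to normalization. Stephan (2024) proposed a semiparametric estimator of the node parameters. Chatterjee and Mukherjee (2019) estimated the matrix of edge probabilities. Horowitz and Mammen (2007) found optimal rates for additive regression with an unknown link, where the covariates are observed. To our knowledge, neither the optimal rate for the link in a network model nor efficient estimation of the node parameters has been established.

This paper addresses both questions under edge differential privacy, for dense and sparse networks. The minimax rate for the link has three terms, caused by sampling, privacy and the unknown node parameters. The link can be estimated consistently even when privacy is so strong that no node parameter can be. For the node parameters, neither privacy nor ignorance of the link costs anything to first order once $\epsilon^2D\to\infty$.

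We use several known ideas. The link estimator combines private hypothesis selection (Bun et al., 2019) with the conversion of robustness into privacy (Asi and Duchi, 2020; Asi, Ullman and Zakynthinou, 2023; Hopkins et al., 2023). Unbiased estimation from Poisson counts, with moment matching for the lower bound, is familiar from functional estimation (e.g., Wu and Yang, 2016). Transforming a table to additivity is classical (e.g., Breiman and Friedman, 1985). The main new step is a test of a candidate model that resolves scales finer than the noise in the degrees and survives adversarial changes of edges.

Section 2 presents the estimators and the main results. Section 3 applies them to the Probit model, and Section 4 discusses their limitations. The proofs are in the Appendix.

## 2 Main results

Let $A=(a_{i,j})$ be the adjacency matrix of a directed graph on $n$ nodes, with $a_{i,i}=0$. The other entries are independent Bernoulli variables with
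$$\mathbb P(a_{i,j}=1)=\rho\,\mu(\alpha_i+\beta_j).\tag{2.1}$$
The sparsity scale $\rho=\rho_n\in(0,1]$ is known. The link $\mu$ and the node parameters $\boldsymbol\theta=(\boldsymbol\alpha,\boldsymbol\beta)$ are unknown. Put $D=n\rho$ and $N=n^2\rho$. Throughout, we assume
$$D\ge\log^2n,\qquad 1/N\le\epsilon\le1.$$

Affine changes of the parameters can be absorbed into $\mu$. For identification we set $\beta_n=0$, fix an interval $P=[p_0,p_1]\subset(0,1)$, and require
$$\int_P\{\mu^{-1}(p)-p\}\,p^k\,dp=0,\qquad k=0,1.\tag{2.2}$$
This is an averaged version of Gao's interquantile normalization.

Fix $s\ge2$ and let $\ell=\lceil s\rceil-1$. Let $\mathcal H_s(B)$ be the class of functions $f:\mathbb R\to\mathbb R$ with $|f(0)|\le B$, $f'\ge1/B$, $|f^{(k)}|\le B$ for $1\le k\le\ell$, and $|f^{(\ell)}(x)-f^{(\ell)}(y)|\le B|x-y|^{s-\ell}$. The parameter space $\Theta_n$ consists of all $(\mu,\boldsymbol\theta,I_\alpha,I_\beta)$ satisfying the following conditions, where $B$ is a sufficiently large constant.

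- **(C1)** $\mu\in\mathcal H_s(B)$, (2.2) holds, and $\beta_n=0$.
- **(C2)** $I_\alpha\subset[-B,B]$ is an interval of length at least $1/B$ containing all the $\alpha_i$. Each subinterval of length $t\ge(\log^2n)/n$ contains between $nt/B$ and $Bnt$ of them. The same holds for $I_\beta$ and the $\beta_j$.
- **(C3)** With $I=I_\alpha+I_\beta$, we have $[p_0-1/B,p_1+1/B]\subset\mu(I)\subset[1/B,1-1/B]$.

The intervals are unknown. Some condition like (C2) is needed, since equal parameters reveal only one value of $\mu$. It holds with probability tending to one for samples from densities bounded away from zero and infinity on compact intervals.

Constants $c,C$ depend only on $s,B,P$ and may change between occurrences. All statements are for sufficiently large $n$.

### 2.1 Differential privacy

Let $d_H(A,A')$ be the number of entries in which two adjacency matrices differ.

**Definition 1.** A mechanism $\mathcal A$ is $\epsilon$-edge differentially private ($\epsilon$-EDP) if $\mathcal A(O\mid A)\le e^\epsilon\mathcal A(O\mid A')$ for every event $O$ whenever $d_H(A,A')=1$.

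The sensitivity of a statistic is its largest $\ell_1$ change over such pairs.

**Lemma 1** (Dwork et al., 2006; McSherry and Talwar, 2007). *Adding independent Laplace variables of scale $b/\epsilon$ to a statistic of sensitivity $b$ is $\epsilon$-EDP. If each score $Q_W(A)$ has sensitivity at most one, selecting $W$ from a finite set with probability proportional to $\exp\{-\epsilon Q_W(A)/2\}$ is $\epsilon$-EDP. Privacy parameters add under adaptive composition and are preserved by post-processing.*

### 2.2 Private estimators in directed random graph models

Choose disjoint node sets $V_1,\dots,V_4$ of size $m=\lfloor n/4\rfloor$ uniformly at random, and put $\lambda=\rho m$. Define the normalized partial degrees
$$x_i=\frac1\lambda\sum_{j\in V_1}a_{i,j},\quad X_i=\frac1\lambda\sum_{j\in V_2}a_{i,j},\quad y_j=\frac1\lambda\sum_{i\in V_1}a_{i,j},\quad Y_j=\frac1\lambda\sum_{i\in V_2}a_{i,j}.$$
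Given the split, the variables $x_i,X_i,y_j,Y_j,a_{i,j}$ with $i\in V_3$ and $j\in V_4$ are mutually independent.

Let $r_1(x)=m^{-1}\sum_{j\in V_2}\mu(x+\beta_j)$ and $r_2(y)=m^{-1}\sum_{i\in V_2}\mu(\alpha_i+y)$. Then $X_i$ estimates $u_i=r_1(\alpha_i)$, and $Y_j$ estimates $v_j=r_2(\beta_j)$. With $f_*=r_1^{-1}$ and $g_*=r_2^{-1}$,
$$\mathbb Ea_{i,j}=\rho W_*(u_i,v_j),\qquad W_*(u,v)=\mu(f_*(u)+g_*(v)).$$
The functions $\mu^{-1},f_*,g_*$ belong to $\mathcal H_s(B')$ for a constant $B'$. We call $W(u,v)=\nu(f(u)+g(v))$ a *surface* if $\nu\in\mathcal H_s(B)$ satisfies (2.2) and $f,g\in\mathcal H_s(B')$.

**Estimator of the link.** Fix a resolution $K\ge1$ and a large constant $L$. Let $\phi$ be a real Schwartz function whose Fourier transform equals one near zero and vanishes outside $[-1,1]$. Let $S$ denote convolution with $(LK)^2\phi(LKu)\phi(LKv)$. Put $b=\lceil2\lambda\rceil/\lambda$. For nonnegative multiples $x,y$ of $1/\lambda$, define
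$$G^\sharp(x,y)=\big[(1+\partial_1/\lambda)^{\lambda(x\wedge b)}(1+\partial_2/\lambda)^{\lambda(y\wedge b)}SG\big](0,0).\tag{2.3}$$
This corrects for the noise in the degrees. Indeed, if $\lambda X$ were Poisson with mean $\lambda u$, then $\mathbb E(1+\partial/\lambda)^{\lambda X}$ would be the shift operator $e^{u\partial}$.

A bounded Hölder class of order $s$ on an interval has $\delta$-entropy $O(\delta^{-1/s})$ in the supremum norm (Kolmogorov and Tikhomirov, 1959). Hence there is a set $\mathcal N$ of at most $e^{CK}$ surfaces that approximates every surface within $K^{-s}$ on $[0,1]^2$. Fix a representation $(\nu,f,g)$ of each member.

For each difference $U$ of two members of $\mathcal N$, define the $K$-Lipschitz *test function*
$$\psi_U=\operatorname{sign}(U)\min\{1,K\operatorname{dist}(\cdot,\{U=0\})\}.$$
For $W\in\mathcal N$, let
$$T_{W,\psi}(A)=\frac1{\rho m^2}\sum_{i\in V_3,\,j\in V_4}\psi^\sharp(x_i,y_j)\{a_{i,j}-\rho W^\sharp(X_i,Y_j)\},$$
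$$Q_W(A)=\min\Big\{d_H(A,A'):\ \max_\psi|T_{W,\psi}(A')|\le C_1K^{-s}\Big\}.$$
Here $C_1$ is a large constant, and an empty minimum is taken to be $n^2$. Select $W$ as in Lemma 1, and let $\widehat\mu$ be its outer function $\nu$. Each $Q_W$ has sensitivity at most one, so $\widehat\mu$ is $\epsilon$-EDP.

**Estimator of the node parameters.** Here we only use $s=2$. Put
$$\tau=D^{-1/2}+(D\epsilon)^{-1},\qquad h=1/\lceil\tau^{-3/5}\rceil.$$

*Step 1.* Add Laplace noise of scale $6/(\lambda\epsilon)$ to all the partial degrees, obtaining $\tilde x_i,\tilde X_i,\tilde y_j,\tilde Y_j$.

*Step 2.* Cut $[0,1]$ into bins of length $h$. Group the nodes of $V_3$ by the bin containing $\tilde x_i$, and those of $V_4$ by the bin containing $\tilde y_j$. Keep the groups with at least $c_1nh$ members, where $c_1$ is a small constant. Let $\bar X_k,\bar Y_l$ be the group means of $\tilde X_i,\tilde Y_j$.

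Add Laplace noise of scale $3/\epsilon$ to the number of edges from group $k$ to group $l$. Divide by $\rho$ times the product of the group sizes to obtain $\bar W_{k,l}$. Let $(\tilde\varphi,\tilde f,\tilde g)$ minimize
$$\max_{k,l}|\varphi(\bar W_{k,l})-f(\bar X_k)-g(\bar Y_l)|\tag{2.4}$$
over quadratic splines in $\mathcal H_2(2B')$ that have knot spacing $1/n$ on $[-1,2]$ and are affine outside it, with $\varphi^{-1}$ satisfying (2.2). This is a linear program. Set $\tilde\mu=\tilde\varphi^{-1}$, $\tilde\alpha_i=\tilde f(\tilde X_i)$ and $\tilde\beta_j=\tilde g(\tilde Y_j)$.

*Step 3.* Let $\bar\mu$ be $\tilde\mu$ truncated to $[1/B,1-1/B]$. Put $\tilde w=\tilde\mu'/\{\bar\mu(1-\rho\bar\mu)\}$ and $\tilde w_{i,j}=\tilde w(\tilde\alpha_i+\tilde\beta_j)$. Define
$$\hat\alpha_i=\tilde\alpha_i+\frac{\sum_{j\ne i}\tilde w_{i,j}\{a_{i,j}-\rho\tilde\mu(\tilde\alpha_i+\tilde\beta_j)\}+\gamma_i}{\rho\sum_{j\ne i}\tilde w_{i,j}\tilde\mu'(\tilde\alpha_i+\tilde\beta_j)},\tag{2.5}$$
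where $\gamma_i$ is Laplace with scale $6\max_{i,j}\tilde w_{i,j}/\epsilon$. Define $\hat\beta_j$ in the same way from column $j$.

Finally, add $\hat\beta_n$ to every $\hat\alpha_i$ and subtract it from every $\hat\beta_j$. Call the result $\widehat{\boldsymbol\theta}$, and define $\widetilde{\boldsymbol\theta}$ similarly. Each step uses the budget $\epsilon/3$, so these estimators are jointly $\epsilon$-EDP.

### 2.3 Asymptotic properties

We measure the error of a link estimate by
$$\mathcal L(\widehat\mu,\mu)=\int_{I_\alpha}\int_{I_\beta}|\widehat\mu(x+y)-\mu(x+y)|\,dy\,dx.$$
Let $\mathcal R_n$ be the infimum of $\sup_{\Theta_n}\mathbb E\mathcal L$ over all $\epsilon$-EDP estimators. Put
$$K_0=\min\{N^{1/(2s+1)},(N\epsilon)^{1/(s+1)}\},\qquad \Lambda=\Big(1+K\sqrt{\tfrac{\log n}{D}}\Big)e^{61L^2K^2/D}.$$

**Theorem 1.** *There are constants $L,C_1$ and $c_0\in(0,1]$ such that, if $K\ge1$ and $K\Lambda\le c_0K_0$, then $\sup_{\Theta_n}\mathbb E\mathcal L(\widehat\mu,\mu)\le CK^{-s}$.*

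The next theorem shows that a suitable choice of $K$ is optimal.

**Theorem 2.** *Let*
$$\delta_n=N^{-s/(2s+1)}+(N\epsilon)^{-s/(s+1)}+(D\log n)^{-s/2}.$$
*(i) We always have $c\delta_n\le\mathcal R_n\le C(\log n)^{s/2}\delta_n$.*

*(ii) Fix any $\gamma>0$. If $K_0\le\sqrt{D/\log n}$ or $K_0\ge n^\gamma\sqrt D$, then $\mathcal R_n\le C_\gamma\delta_n$.*

*(iii) Up to constants, the first and third terms of $\delta_n$ are also lower bounds for non-private estimators.*

**Remark 1.** The first two terms are the rates of private univariate regression with $N$ observations. The third comes from the unknown node parameters. For $\epsilon=1$ and $D=n^a$, it dominates exactly when $a<2/(2s-1)$. Part (ii) covers all dense networks. It also covers all scalings $D=n^a$, $\epsilon=n^{-a'}$, except the boundary case $K_0\asymp\sqrt D$.

**Remark 2.** Take $K=c\min\{K_0,\sqrt{D/\log n}\}$ in Theorem 1. Together with Theorem 2, this shows that the link can be estimated consistently if and only if $N\epsilon\to\infty$. A node parameter needs $D\epsilon\to\infty$, because changing it affects only $O(D)$ edges on average.

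We now turn to the node parameters. Let $w=\mu'/\{\mu(1-\rho\mu)\}$ and
$$J_i=\rho\sum_{j\ne i}(w\mu')(\alpha_i+\beta_j),\qquad J_{n+j}=\rho\sum_{i\ne j}(w\mu')(\alpha_i+\beta_j).$$
These are the Fisher informations for $\alpha_i$ and $\beta_j$ when everything else is known. They are of order $D$.

**Theorem 3.** *Suppose that (C1)–(C3) hold with $s=2$ and that $D\epsilon\to\infty$.*

*(i) Each coordinate of $\widehat{\boldsymbol\theta}-\boldsymbol\theta$ is $O_p(\tau)$, and*
$$\|\widetilde{\boldsymbol\theta}-\boldsymbol\theta\|_\infty=O_p\Big(\sqrt{\frac{\log n}D}+\frac{\log n}{D\epsilon}\Big).$$

*(ii) If $\epsilon^2D\to\infty$, then for every fixed $k$,*
$$\Sigma^{-1/2}(\widehat{\boldsymbol\theta}-\boldsymbol\theta)_{1,\dots,k}\xrightarrow{d}\mathrm N(0,I_k),\qquad \Sigma=\operatorname{diag}(J_1^{-1},\dots,J_k^{-1})+J_{2n}^{-1}\mathbf 1_k\mathbf 1_k^\top.$$

**Remark 3.** By Proposition 1 of Yan, Leng and Zhu (2016), $\Sigma$ differs entrywise by $O(1/N)$ from the corresponding block of the inverse Fisher information in the model with known $\mu$. Thus $\widehat{\boldsymbol\theta}$ attains the Cramér–Rao bound of that model.

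## 3 Application

Consider the Probit model $\mathbb P(a_{i,j}=1)=\Phi(\alpha_i^0+\beta_j^0)$ with $\beta_n^0=0$. Suppose its parameters satisfy (C2), and that $P$ lies inside the range of edge probabilities with a fixed margin.

Let $b_0+b_1p$ be the least squares line of $\Phi^{-1}$ on $P$. Then $\mu(x)=\Phi(b_0+b_1x)$ satisfies (2.2), with $\alpha_i=(\alpha_i^0-b_0)/b_1$ and $\beta_j=\beta_j^0/b_1$. After $\mu$ is modified outside $I$, conditions (C1)–(C3) hold for every $s$ with a suitable $B$. Here $\rho=1$ and $K_0\le n^{2/5}$, so Theorems 2 and 3 give the following.

**Corollary 1.** *For every fixed $s\ge2$, the Probit link is recovered with expected loss*
$$O\big(n^{-2s/(2s+1)}+(n^2\epsilon)^{-s/(s+1)}\big).$$
*If $\epsilon\sqrt n\to\infty$, then Theorem 3(ii) holds on the Probit scale with*
$$J_i=\sum_{j\ne i}\frac{(\Phi')^2}{\Phi(1-\Phi)}(\alpha_i^0+\beta_j^0),$$
*and with the corresponding column sum for $J_{2n}$.*

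For comparison, the moment estimator of Pan, Hu and Li (2022), which uses the true link, has asymptotic covariance
$$\operatorname{diag}\Big(\frac{u_{i,i}}{v_{i,i}^2}\Big)+\frac{u_{2n,2n}+s_n^2}{v_{2n,2n}^2}\mathbf 1_k\mathbf 1_k^\top.$$
In their notation, $u_{i,i}$ and $v_{i,i}$ are the row or column sums of $\Phi(1-\Phi)$ and $\Phi'$, and $s_n^2\asymp n/\epsilon^2$. The Cauchy–Schwarz inequality gives $J_i^{-1}\le u_{i,i}/v_{i,i}^2$, and $\Sigma$ has no term in $s_n^2$. Hence $\widehat{\boldsymbol\theta}$ has the smaller asymptotic covariance, although it is computed without the link.

## 4 Discussion

We have shown that the link of a directed network model can be learned under edge differential privacy, and that efficient inference on the node parameters does not require knowing it. Unlike Pan, Hu and Li (2022), we assume binary edges and bounded, well-spread parameters, while allowing degrees as small as $\log^2n$.

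Several questions remain. The logarithmic factor in the transition window of Theorem 2 is not determined. The estimator $\widehat\mu$ uses $s$ and requires an exhaustive search, and we do not claim that the polynomial-time estimator $\tilde\mu$ attains the minimax rate. Links with $s<2$ and dependent edges are not covered.

## Appendix

Write $e_{i,j}=a_{i,j}-\mathbb Ea_{i,j}$ and $R=r_1(I_\alpha)\times r_2(I_\beta)\subset[0,1]^2$. We use the scalar and matrix Bernstein inequalities (Vershynin, 2018). In particular, if independent variables $\xi_i$ have sub-exponential norms at most $\sigma_i$, then with probability at least $1-2e^{-t}$,
$$\Big|\sum_i(\xi_i-\mathbb E\xi_i)\Big|\le C\Big(t\sum_i\sigma_i^2\Big)^{1/2}+Ct\max_i\sigma_i.\tag{A.1}$$
Each centered partial degree has sub-exponential norm at most $CD^{-1/2}$.

By the bounds of Hoeffding (1963) for sampling without replacement, the split has the following properties with probability $1-O(n^{-2})$.

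- Each subinterval of $r_1(I_\alpha)$ of length $t\ge n^{-1/2}$ contains between $cnt$ and $Cnt$ of the $u_i$, $i\in V_3$. The same holds for the $v_j$, $j\in V_4$.
- All the differences $\mathbb Ex_i-u_i$ and $\mathbb Ey_j-v_j$ are $O(\sqrt{\log n/n})$.

In the proofs of the upper bounds we condition on such a split.

Our first lemma recovers the components of a surface from the surface itself. It is a stability statement of Hyers–Ulam type for Pexider's equation.

**Lemma 2.** *Let $p\in\{1,\infty\}$. Let $W=\nu(f(u)+g(v))$, where $f,g$ are continuous, $c\le\nu'\le C$, and $\nu$ satisfies (2.2). If $\|W-W_*\|_{L_p(R)}\le\delta$, then for some $\kappa\in\mathbb R$,*
$$\|f-f_*-\kappa\|_{L_p(r_1(I_\alpha))}+\|g-g_*+\kappa\|_{L_p(r_2(I_\beta))}+\|(\nu-\mu)(x+y)\|_{L_p(I_\alpha\times I_\beta)}\le C\delta.$$

*Proof.* Put $F(x)=f(r_1(x))-x$, $G(y)=g(r_2(y))-y$ and $H(t)=\nu^{-1}(\mu(t))-t$. Applying $\nu^{-1}$ and changing variables gives
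$$\|F(x)+G(y)-H(x+y)\|_{L_p(I_\alpha\times I_\beta)}\le C\delta.\tag{A.2}$$
Let $I^\circ$ be $I$ with a piece of length $1/(4B^2)$ removed from each end. By (C3), $\mu^{-1}(P)\subset I^\circ$.

Let $p'$ be the conjugate exponent. Let $\chi$ be supported on $I^\circ$ and orthogonal to affine functions, with $\|\chi\|_{p'}\le1$. Then $\chi=\Xi''$, where $\Xi$ is supported on $I^\circ$ and $|\Xi|+|\Xi'|\le C$.

Write $I_\alpha=[x_0,x_0+l_1]$ and $I_\beta=[y_0,y_0+l_2]$. The coordinates
$$t=x+y,\qquad z=\frac{l_2(x-x_0)-l_1(y-y_0)}{l_1+l_2}$$
have unit Jacobian, and $\{t\in I^\circ,|z|\le c\}$ lies inside $I_\alpha\times I_\beta$. Let $\omega$ be a fixed smooth density supported on $[-c,c]$, and put
$$\Psi=\partial_x\partial_y\{\Xi(t)\omega(z)\}.$$
Then $\|\Psi\|_{p'}\le C$, and $\Psi$ is orthogonal to every function of $x$ alone or of $y$ alone. Moreover, $\Psi-\chi\omega$ is a linear combination of $\Xi'\omega'$ and $\Xi\omega''$, both of which integrate to zero in $z$. Therefore (A.2) gives
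$$\Big|\int\chi H\Big|=\Big|\iint\Psi\cdot(H-F-G)\Big|\le C\delta.$$
By duality, $\|H-H_0\|_{L_p(I^\circ)}\le C\delta$ for some affine $H_0$.

Both $\mu$ and $\nu$ satisfy (2.2). Hence, for $k=0,1$,
$$\int_PH(\mu^{-1}(q))q^k\,dq=0,\qquad\int_PH_0(\mu^{-1}(q))q^k\,dq=\int_PH_0(q)q^k\,dq.$$
The coefficients of $H_0$ are thus $O(\delta)$, and $\|H\|_{L_p(I^\circ)}\le C\delta$.

If $x$ or $y$ lies in the middle third of its interval, then $x+y\in I^\circ$. Averaging (A.2) over such $y$ gives $\|F-\kappa\|_p\le C\delta$ for a constant $\kappa$. Averaging over such $x$ then gives $\|G+\kappa\|_p\le C\delta$. Now (A.2) bounds $H(x+y)$ on the whole rectangle, and $|\nu-\mu|\le C|H|$. ∎

### A.1 Proof of Theorem 1

Since $s\ge2$, the condition $K\Lambda\le c_0K_0$ implies
$$\Lambda K\le n^{2/5},\quad\frac{K^2}D\le\log n,\quad\frac1n\le K^{-s},\quad\Lambda^2\sqrt{\frac KN}\le K^{-s},\quad\frac{N\epsilon}{K^s\Lambda^3}\ge\frac K{c_0}.\tag{A.3}$$
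In this subsection $i\in V_3$, $j\in V_4$, and $G_{i,j}$ means $G(u_i,v_j)$. We need four lemmas.

**Lemma 3.** *Let $U$ be the difference of two surfaces, and let $\Delta=\int_R|U|+K^{-s}$. Then*
$$m^{-2}\sum_{i,j}|U_{i,j}|\le C\Delta,\qquad m^{-2}\sum_{i,j}(\psi_UU)_{i,j}\ge c\Delta-CK^{-s}.$$
*Every row average and every column average of $|U_{i,j}|$ is at most $CK\Delta$.*

*Proof.* Cut $R$ into $\lceil K\rceil^2$ congruent cells, and let $M_Q=\sup_Q|U|$ for each cell $Q$. On $Q$, the function $U$ is within $CK^{-s}$ of a polynomial $\pi$ of degree $\ell$. Equivalence of norms on polynomials gives $\sup_Q|\nabla\pi|\le CK\sup_Q|\pi|$.

Consequently, if $M_Q\ge C'K^{-s}$ for a large constant $C'$, then $Q$ contains a disc of radius $c/K$ on which $|U|\ge M_Q/4$. Call such cells large. It follows that $K^{-2}\sum_QM_Q\le C\Delta$. Each strip of cells contains at most $Cm/K$ of the $u_i$ or $v_j$, which proves the upper bounds.

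In a large cell, $\psi_UU\ge cM_Q$ on the concentric disc of half the radius. That disc contains at least $cm^2/K^2$ points $(u_i,v_j)$. The lower bound follows, because $\psi_UU\ge0$ everywhere and $\int_R|U|\le K^{-2}\sum_{Q\text{ large}}M_Q+CK^{-s}$. ∎

The constants in Lemma 3 do not depend on $L$. From now on, constants other than $C_0$ may do so.

**Lemma 4.** *(a) For every surface $W$, the function $W^\sharp$ is $C\Lambda$-Lipschitz on its lattice, and*
$$|W^\sharp(X_i,Y_j)-W_{i,j}|\le C\big(K^{-s}+\Lambda/D+|X_i-u_i|+|Y_j-v_j|\big),$$
$$|\mathbb EW^\sharp(X_i,Y_j)-W_{i,j}|\le CK^{-s}.$$

*(b) For every test function $\psi$, we have $|\psi^\sharp|\le C\Lambda$ and*
$$|\mathbb E\psi^\sharp(x_i,y_j)-\psi_{i,j}|\le C_0/L+o(1).$$
*Put $t=1\wedge K|x-x'|$ and $t'=1\wedge K|y-y'|$. The increment of $\psi^\sharp$ from $x$ to $x'$ is at most $C\Lambda t$ in absolute value, that from $y$ to $y'$ is at most $C\Lambda t'$, and the mixed second increment is at most $C\Lambda tt'$.*

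*Proof.* Let $F$ be $SW$, $S\psi$ or a derivative of $S\psi$, and let $M$ bound its second derivatives. Bernstein's inequality for band-limited functions gives
$$|\partial_1^k\partial_2^lF|\le M(LK)^{k+l-2},\qquad k+l\ge2.$$
Let $(z_a)$ and $(z_a')$ be finite real sequences with sums $u$ and $v$, each with sum of squares at most $\sigma^2$. We claim that
$$\Big|\prod_a(1+z_a\partial_1)\prod_a(1+z_a'\partial_2)F(0,0)-F(u,v)\Big|\le CM\sigma^2e^{4L^2K^2\sigma^2}.\tag{A.4}$$

By Taylor expansion about $(u,v)$, the first term equals $\sum q_{k,l}\partial_1^k\partial_2^lF(u,v)$, where
$$\sum_{k,l}q_{k,l}t_1^kt_2^l=\prod_a(1+z_at_1)e^{-z_at_1}\prod_a(1+z_a't_2)e^{-z_a't_2}.$$
Here $q_{0,0}=1$ and $q_{1,0}=q_{0,1}=0$. For complex $z$ we have $|(1+z)e^{-z}|\le e^{|z|^2/2}$. Cauchy's estimate therefore gives $|q_{k,l}|\le e^{\sigma^2r^2}r^{-k-l}$ for every $r>0$. Taking $r=2\max\{LK,1/\sigma\}$ and summing proves (A.4).

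First take all $z_a,z_a'$ equal to $1/\lambda$, with $\sigma^2=3/\lambda\le15/D$. This yields
$$|G^\sharp(x,y)-SG(x\wedge b,y\wedge b)|\le CMD^{-1}e^{60L^2K^2/D}.$$
For $G=W$ we have $M\le C$, $|\nabla SW|\le C$ and $|SW-W|\le CK^{-s}$. The lattice spacing is $1/\lambda$, so the deterministic assertions in (a) follow.

For $G=\psi$, the derivatives of $S\psi$ of order $k\le4$ are $O(K^k)$. Below the truncation level, one lattice step in $x$ changes (2.3) by $\lambda^{-1}$ times the same expression with $\partial_1S\psi$ in place of $S\psi$. Applying (A.4) to $S\psi$, its first derivatives and its mixed derivative gives the bounds
$$C\Lambda,\qquad C\Lambda K|x-x'|,\qquad C\Lambda K|y-y'|,\qquad C\Lambda K^2|x-x'||y-y'|$$
for the value and the three increments. Together they give the deterministic assertions in (b).

For the expectations, first ignore the truncation. We have
$$\mathbb E(1+t/\lambda)^{\lambda X_i}=\prod_{a\in V_2}(1+z_at),\qquad z_a=\mu(\alpha_i+\beta_a)/m,$$
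and similar identities for the other partial degrees. Thus (A.4) applies with $\sigma^2=1/m$, and its error is $O(M/n)$. This proves (a). For (b), use also $|S\psi-\psi|\le C_0/L$ and $K\sqrt{\log n/n}=o(1)$.

Truncation matters only if the larger of the two arguments, say $Z$, exceeds 2. On that event, (A.3) and (A.4) bound both versions by $n^{CZ}$. Also $\mathbb P(Z\ge z)\le2e^{-cDz}$ for $z\ge2$. Since $D\ge\log^2n$, truncation changes the expectations by $O(1/n)$. ∎

Write $\Delta(W)=\int_R|W_*-W|+K^{-s}$. There are at most $e^{CK}$ pairs $(W,\psi)$. We may therefore apply tail bounds at level $t=CK$ to all of them at once.

**Lemma 5.** *With probability at least $1-e^{-K}-O(n^{-2})$, for all $(W,\psi)$,*
$$|T_{W,\psi}(A)-\mathbb ET_{W,\psi}|\le CK^{-s}+o(1)\Delta(W).$$

*Proof.* Write $T=T_1+T_2$, where
$$T_1=\frac1{\rho m^2}\sum\psi^\sharp(x_i,y_j)e_{i,j},\qquad T_2=\frac1{m^2}\sum\psi^\sharp(x_i,y_j)\{(W_*)_{i,j}-W^\sharp(X_i,Y_j)\}.$$
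Conditionally on the partial degrees, Bernstein's inequality gives $|T_1|\le C\Lambda\sqrt{K/N}$.

For $T_2$, condition on all $(y_j,Y_j)$. Outside an event of probability $O(n^{-2})$, we have $m^{-1}\sum_j|Y_j-v_j|\le CD^{-1/2}$. By Lemma 4, $T_2$ is then an average of $m$ independent row terms with sub-exponential norms at most
$$C\Lambda(U_i+K^{-s}+\Lambda D^{-1/2}),$$
where $U_i$ is the $i$th row average of $|W_*-W|$. Lemma 3 gives $\max_iU_i\le CK\Delta(W)$ and $\sum_iU_i^2\le CmK\Delta(W)^2$. By (A.1), $T_2$ differs from its conditional mean by at most
$$C\Lambda\Delta(W)\big(K/\sqrt n+K^2/n\big)+C\Lambda^2\sqrt{K/N}.$$
The conditional mean is an average of independent column terms satisfying the same bounds, so the same argument applies to it. Now use (A.3). ∎

**Lemma 6.** *Let $0<c_2\le1$ and $k=c_2NK^{-s}\Lambda^{-3}$. With probability at least $1-e^{-K}-O(n^{-2})$, for all $(W,\psi)$ and all $A'$ with $d_H(A,A')\le k$,*
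$$|T_{W,\psi}(A')-T_{W,\psi}(A)|\le CK^{-s}+Cc_2\Delta(W),$$
*where $C$ does not depend on $c_2$.*

*Proof.* Outside an event of probability $O(n^{-2})$, the Bernstein inequalities give
$$\max_i|X_i-u_i|+\max_j|Y_j-v_j|\le C\sqrt{\log n/D},\qquad\|(e_{i,j})\|_{\rm op}\le C\sqrt{D\log n}.$$
Let $x_i',y_j'$ be computed from $A'$. Put $t_i=1\wedge K|x_i'-x_i|$ and $t_j=1\wedge K|y_j'-y_j|$. The vector $t$, indexed by $V_3\cup V_4$, satisfies $\|t\|_2^2\le\|t\|_1\le CKk/D$.

Let $d_{i,j}=\psi^\sharp(x_i',y_j')-\psi^\sharp(x_i,y_j)$. The change in $T$ is the sum of three parts.

*The first part* is the change in $a_{i,j}-\rho W^\sharp(X_i,Y_j)$, weighted by the new values of $\psi^\sharp$. By Lemma 4, it is at most $C\Lambda^2k/N$ in absolute value.

*The second part* is $m^{-2}\sum d_{i,j}\{(W_*)_{i,j}-W^\sharp(X_i,Y_j)\}$. We have $|d_{i,j}|\le C\Lambda(t_i+t_j)$. By Lemmas 3 and 4, its absolute value is at most
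$$\frac{C\Lambda\|t\|_1}m\Big(K\Delta(W)+\Lambda\sqrt{\tfrac{\log n}D}\Big)\le\frac{Ck}N\{\Lambda K^2\Delta(W)+\Lambda^3\}.$$

*The third part* is $(\rho m^2)^{-1}\sum d_{i,j}e_{i,j}$. Split $d_{i,j}$ into a row increment, a column increment and a mixed increment. Since $|e_{i,j}|\le e_{i,j}+2\rho$, the mixed increments contribute at most
$$\frac{C\Lambda}N\big(\rho\|t\|_1^2+\sqrt{D\log n}\,\|t\|_2^2\big)\le C\Lambda K^2(k/N)^2+C\Lambda^2k/N.$$

For the row increments, maximize over the at most $n$ possible values $z\ne x_i$:
$$Z_i=\max_z\frac{\big|\sum_j\{\psi^\sharp(z,y_j)-\psi^\sharp(x_i,y_j)\}e_{i,j}\big|}{\Lambda\sqrt D\,(1\wedge K|z-x_i|)}.$$
Given the partial degrees, these variables are independent, and
$$\mathbb P(Z_i>r)\le2n\exp\{-c\min(r^2,r\sqrt D)\}.$$
For a large constant $C'$, the excess $Z_i^+=(Z_i-C'\sqrt{\log n})_+$ therefore satisfies $\mathbb P(Z_i^+>r)\le n^{-1}e^{-2r}$. Hence $\mathbb Ee^{Z_i^+}\le1+1/n$. By Markov's inequality, with the required probability $\sum_iZ_i^+\le CK$ for all $\psi$.

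As $t_i\le1$, the row increments then contribute at most
$$\frac{C\Lambda\sqrt D}N\big(\sqrt{\log n}\,\|t\|_1+K\big)\le C\Lambda^2k/N+C\Lambda\sqrt{K/N}.$$
The column increments are treated in the same way. Substitute the value of $k$, and use (A.3) and $s\ge2$. ∎

**Proof of Theorem 1.** By independence and Lemma 4,
$$\mathbb ET_{W,\psi}=m^{-2}\sum_{i,j}\mathbb E\psi^\sharp(x_i,y_j)\,(W_*-W)_{i,j}+O(K^{-s}).$$
Choose $W_0\in\mathcal N$ within $K^{-s}$ of $W_*$ on $[0,1]^2$. By Lemmas 3 and 4(b), we can fix $L$ so large that, for all $W\in\mathcal N$,
$$\mathbb ET_{W,\psi_{W_0-W}}\ge c_3\Delta(W)-CK^{-s}.$$

Work on the events of Lemmas 5 and 6. Since $\Delta(W_0)\le2K^{-s}$, a large choice of $C_1$ gives $Q_{W_0}(A)=0$. If $c_2$ is small enough, every $A'$ within distance $k$ of $A$ satisfies
$$T_{W,\psi_{W_0-W}}(A')\ge c_3\Delta(W)/2-CK^{-s}.$$
Thus $Q_W(A)\ge k$ whenever $\Delta(W)>C'K^{-s}$, for a large constant $C'$. The probability of selecting such a $W$ is at most $|\mathcal N|e^{-\epsilon k/2}$. By (A.3), this is at most $e^{-K}$ when $c_0$ is small.

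Lemma 2 with $p=1$ now gives $\mathcal L(\widehat\mu,\mu)\le CK^{-s}$ outside an event of probability $O(e^{-K}+n^{-2})=O(K^{-s})$. The loss is bounded, so the theorem follows. ∎

### A.2 Proof of Theorem 2

**Upper bounds.** We apply Theorem 1 with the following choices, where $c$ is small.

- In general, take $K=c\min\{K_0/\sqrt{\log n},\sqrt D\}$. Then $\Lambda\le C\sqrt{\log n}$.
- If $K_0\le\sqrt{D/\log n}$, take $K=cK_0$. Then $\Lambda\le C$.
- If $K_0\ge n^\gamma\sqrt D$, take $K=c\sqrt{D\log n}$ with $61L^2c^2\le\gamma/2$. Then $\Lambda\le Cn^{\gamma/2}\log n$.

If the chosen $K$ is below one, the claimed bound is at least a positive constant, and the estimator $\widehat\mu(x)=x$ attains it.

**Setting for the lower bounds.** Let $\eta=\min(p_0,1-p_1)/20$. Take $I_\beta=[0,\eta]$, $\beta_j=\eta(n-j)/n$ and $I_\alpha=[p_0-\eta,p_1+10\eta]$. Let $\alpha_1^\circ,\dots,\alpha_n^\circ$ be equally spaced in $I_\alpha$.

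Our links equal the identity outside $I_0=[p_1+4\eta,p_1+7\eta]$, so (2.2) and (C3) hold. Note that $\mathcal L\ge\eta\int_{I_0}|\widehat\mu-\mu|$.

**The first two terms.** We use Assouad's method, with the coupling argument of Acharya, Sun and Zhang (2021). Take $\alpha_i=\alpha_i^\circ$ and $K=\lceil K_0\rceil$. Add to the identity $K$ disjoint smooth bumps in $I_0$, each of width $3\eta/K$, height $c_4K^{-s}$ and arbitrary sign. For small $c_4$, all these links satisfy (C1).

Changing one sign changes $O(n^2/K)$ edge probabilities, each by at most $2c_4\rho K^{-s}$. The two graph laws therefore have Kullback–Leibler divergence at most $Cc_4^2NK^{-2s-1}$. They also have a coupling with $\mathbb Ed_H\le Cc_4NK^{-s-1}$. Changing one edge moves an $\epsilon$-EDP output law by at most $2\epsilon$ in total variation.

By the definition of $K_0$, one of these two bounds makes the total variation between the output laws at most $1/2$ when $c_4$ is small. Each sign is then misjudged with probability at least $1/4$, on average over the signs. Each bump contributes $cK^{-s-1}$ to the risk, so $\mathcal R_n\ge cK_0^{-s}$. With $K=\lceil N^{1/(2s+1)}\rceil$, the divergence bound alone suffices, and privacy is not used.

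**The third term.** Let $q=4\lceil\log n\rceil$ and $K=C_2\sqrt{Dq}$, where $C_2\ge1$ is chosen below. Let $\omega$ be the convolution of the indicator of $[p_1+5\eta,p_1+6\eta]$ with the centered normal density of variance $\eta^2/(8q)$. It is entire, and
$$|\omega(z)|\le\exp\{4q(\operatorname{Im}z)^2/\eta^2\}.$$
On the real line outside $[p_1+4.5\eta,p_1+6.5\eta]$, it is at most $n^{-4}$. Let $\omega_0$ be a smooth cutoff that equals one on this interval and is supported in $I_0$. Define
$$\mu_\pm(x)=x\pm c_4K^{-s}\omega_0(x)\omega(x)\cos(Kx).$$
The $k$th derivative of $\omega$ is $O(q^{k/2})=O(K^k)$. Hence both links satisfy (C1) for small $c_4$. Also $\mathcal L(\mu_+,\mu_-)\ge cK^{-s}$.

We place independent priors on the $\alpha_i$. Let $I_1=[p_1+3\eta,p_1+7\eta]$. If $\alpha_i^\circ\notin I_1$, set $\alpha_i=\alpha_i^\circ$; such a row has the same law under both links. Otherwise set
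$$\alpha_i=\alpha_i^\circ+\pi(Z_i-q/2)/K.$$
Here $Z_i$ is binomial $(q,1/2)$, conditioned to be even under $\mu_+$ and odd under $\mu_-$.

These displacements are symmetric and uniformly $o(1)$. An interval of length $t$ in $I_\alpha$ therefore has expected count between $nt/(2|I_\alpha|)-O(1)$ and $2nt/|I_\alpha|+O(1)$. Chernoff's bound, applied on a grid of mesh about $(\log^2n)/(4n)$, shows that (C2) holds with probability $1-o(1)$.

Fix a randomized row and drop the factor $\omega_0$. This changes the law of the row by at most $n^{-3}$ in total variation. The parity of $Z_i$ cancels the sign in $\mu_\pm$. So, under either hypothesis, the row given $\alpha_i=x$ has the product Bernoulli law $\Pi(x)$ with probabilities
$$p_j(x)=\rho\{x+\beta_j+c_4K^{-s}\omega(x+\beta_j)\cos(K(\alpha_i^\circ+\beta_j))\}.$$
The difference between the two mixture laws is a finite difference of order $q$:
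$$2^{1-q}\sum_{z=0}^q(-1)^z\binom qz\Pi\big(\alpha_i^\circ+\pi(z-q/2)/K\big).$$
Its $\ell_1$ norm is at most $2^{1-q}(\pi/K)^q\sup_x\|\Pi^{(q)}(x)\|_1$, where $x$ ranges between the extreme values of $\alpha_i$.

Extend $\Pi$ analytically, and let $t$ be complex with $|t|=\sqrt{q/D}$. Since $q^2/D\le C$ and $K^{-s}\le|t|$, we have $|p_j(x+t)-p_j(x)|\le C\rho|t|$. By the Cauchy–Schwarz inequality,
$$\|\Pi(x+t)\|_1^2\le\prod_{j\ne i}\Big(1+\frac{|p_j(x+t)-p_j(x)|^2}{p_j(x)\{1-p_j(x)\}}\Big)\le e^{Cq}.$$
Cauchy's estimate gives
$$\|\Pi^{(q)}(x)\|_1\le q!\,e^{Cq}(D/q)^{q/2}\le(C\sqrt{Dq})^q,$$
with $C$ independent of $C_2$. For large $C_2$, the two row mixtures are thus within $e^{-q}\le n^{-4}$.

The rows are independent, so the two graph mixtures are within $o(1)$ in total variation. This remains true after the priors are conditioned on (C2). For every estimator,
$$\mathcal L(\widehat\mu,\mu_+)+\mathcal L(\widehat\mu,\mu_-)\ge cK^{-s}.$$
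Its maximum risk is therefore at least $c(D\log n)^{-s/2}$, whether or not it is private. ∎

### A.3 Proof of Theorem 3

Here $\tau\to0$, $\tau\ge n^{-1/2}$ and $h^2=o(\tau)$. We first analyse Step 2.

**Lemma 7.** *With probability tending to one, there is a $\kappa$ such that $\tilde f-f_*-\kappa$, $\tilde g-g_*+\kappa$ and $\tilde\mu-\mu$ are uniformly $O(h^2)$ on $r_1(I_\alpha)$, $r_2(I_\beta)$ and $I$, respectively. Their derivatives are uniformly $O(h)$ there.*

*Proof.* The centered variable $\tilde x_i$ has sub-exponential norm $O(\tau)=o(h)$, and $\mathbb E\tilde x_i=u_i+o(h)$. A node with $u_i$ in the middle half of a bin therefore falls in that bin with probability $1-o(1)$. By Chernoff's bound, if $c_1$ is small, all bins contained in $r_1(I_\alpha)$ are kept with probability tending to one.

Let $z_k$ be the center of bin $k$. A node with $|u_i-z_k|=d\ge h$ falls in it with probability at most $2e^{-cd/h}$. Hence the sum of $(u_i-z_k)^2$ over group $k$ has mean $O(nh^3)$. Since $nh^3\ge cn^{1/10}$, Chernoff's bound shows that all these sums are $O(nh^3)$ with probability tending to one.

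In each kept group, the $u_i$ thus have mean $\bar u_k=z_k+O(h)$ and variance $O(h^2)$. The same holds for the column groups, with means $\bar v_l$. Since $\nabla W_*$ is Lipschitz, the average of $W_*(u_i,v_j)$ over a pair of groups is $W_*(\bar u_k,\bar v_l)+O(h^2)$.

Condition on the groups. With probability tending to one, all the random errors in $\bar X_k,\bar Y_l,\bar W_{k,l}$ are at most
$$C\Big(\tau\sqrt{\frac{\log n}{nh}}+\sqrt{\frac{\log n}{Nh^2}}+\frac{\log n}{N\epsilon h^2}\Big)=o(h^2).$$
The last equality uses $N\ge n\tau^{-2}$, $N\epsilon\ge n/\tau$ and $\tau\ge n^{-1/2}$. Thus
$$\bar W_{k,l}=W_*(\bar X_k,\bar Y_l)+O(h^2).$$

Interpolating the derivatives of $\mu^{-1},f_*,g_*$ linearly gives splines within $O(1/n)$ of these functions on $[-1,2]$. An affine correction of size $O(1/n)$ restores the normalization. So the minimum of (2.4) is $O(h^2)$. Consequently
$$U(u,v)=\tilde\mu(\tilde f(u)+\tilde g(v))-W_*(u,v)$$
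is $O(h^2)$ at every point $(\bar X_k,\bar Y_l)$.

Every point of $R$ is within $Ch$ of four such points that form a rectangle with sides at least $h$. The affine Taylor polynomial of $U$ at the given point is $O(h^2)$ at these four corners, and hence at the point itself. Therefore $\|U\|_{L_\infty(R)}=O(h^2)$, and Lemma 2 applies with $p=\infty$. The derivative bounds follow from difference quotients with step $h$, because all the derivatives are Lipschitz. ∎

**Proof of Theorem 3.** Work on the event of Lemma 7, and consider the estimates before the final shift. The function $\tilde w$ is bounded and $C$-Lipschitz, and $\tilde w-w=O(h)$ on $I$. Put
$$\eta_i=\tilde\alpha_i-\alpha_i-\kappa,\qquad\eta_j'=\tilde\beta_j-\beta_j+\kappa.$$
Then $|\eta_i|\le C(h^2+|\tilde X_i-u_i|)$, and similarly for $\eta_j'$. Bernstein's inequality and the Laplace tail bound give the assertion about $\widetilde{\boldsymbol\theta}$, since the final shift cancels $\kappa$. Also $\eta_i=O_p(\tau)$ and $n^{-1}\sum_j(\eta_j')^2=O_p(\tau^2)$.

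Fix $i$. Let $\zeta_j$ be $\tilde Y_j-v_j$ with the contribution of $a_{i,j}$ removed, and put
$$\xi_j=g_*'(v_j)\zeta_j\mathbf 1\{|\zeta_j|\le1\}.$$
The $\xi_j$ are bounded, mutually independent and independent of row $i$. Their means and second moments are $O(\tau^2)$. By Lemma 7 and Taylor's theorem,
$$\eta_j'=\xi_j+O(h^2+\zeta_j^2).\tag{A.5}$$

Write $w_{i,j}=w(\alpha_i+\beta_j)$. We first show that
$$\sum_{j\ne i}(\tilde w_{i,j}-w_{i,j})e_{i,j}=o_p(D\tau).\tag{A.6}$$
The random function $G(y)=\tilde w(\alpha_i+\eta_i+y)$ is $C$-Lipschitz, and $\tilde w_{i,j}=G(\beta_j+\eta_j')$. We make three replacements.

First, replace $\eta_j'$ by $\xi_j$. By (A.5), the cost is at most $C\sum_j(h^2+\zeta_j^2)|e_{i,j}|=O_p(Dh^2)$.

Second, replace $G(\beta_j+\xi_j)$ by $G(\beta_j)$. The cost is at most
$$C\int\Big|\sum_je_{i,j}\big(\mathbf 1\{t\le\beta_j+\xi_j\}-\mathbf 1\{t\le\beta_j\}\big)\Big|\,dt.$$
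The integral is over a bounded range. By independence and the Cauchy–Schwarz inequality, its mean is at most $C(\rho\sum_j\mathbb E|\xi_j|)^{1/2}=O(\sqrt{D\tau})$.

Third, $G_1(y)=G(y)-w(\alpha_i+y)$ is $C$-Lipschitz and uniformly $o_p(1)$ on $I_\beta$. Cut $I_\beta$ into $M$ equal intervals $E_l$. Summation by parts gives
$$\Big|\sum_jG_1(\beta_j)e_{i,j}\Big|\le\|G_1\|_\infty\sum_l\Big|\sum_{\beta_j\in E_l}e_{i,j}\Big|+C\sum_l\int_{E_l}\Big|\sum_{\beta_j\in E_l,\ \beta_j\ge t}e_{i,j}\Big|\,dt.$$
For fixed $M$, the first term is $o_p(\sqrt D)$, and the second has mean at most $C\sqrt{D/M}$. Since $M$ is arbitrary and $\sqrt D\le D\tau$, (A.6) follows.

Let $\tilde J_i$ be the denominator of (2.5). We have
$$\tilde w_{i,j}\tilde\mu'(\tilde\alpha_i+\tilde\beta_j)=(w\mu')(\alpha_i+\beta_j)+O(h+|\eta_i|+|\eta_j'|),$$
so $\tilde J_i=J_i\{1+o_p(1)\}$. Combining this expansion with Lemma 7, (A.5) and Taylor's theorem gives
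$$\rho\sum_{j\ne i}\tilde w_{i,j}\{\mu(\alpha_i+\beta_j)-\tilde\mu(\tilde\alpha_i+\tilde\beta_j)\}=-\tilde J_i\eta_i-\rho\sum_{j\ne i}(w\mu')(\alpha_i+\beta_j)\xi_j+o_p(D\tau).$$
By independence, the term involving the $\xi_j$ is $O_p(D\tau^2+D\tau/\sqrt n)=o_p(D\tau)$. Substituting this and (A.6) into (2.5), we obtain
$$\hat\alpha_i-\alpha_i-\kappa=J_i^{-1}\sum_{j\ne i}w_{i,j}e_{i,j}+O_p\big((D\epsilon)^{-1}\big)+o_p(\tau).$$
The same argument for a column gives
$$\hat\beta_j-\beta_j+\kappa=J_{n+j}^{-1}\sum_{i\ne j}w_{i,j}e_{i,j}+O_p\big((D\epsilon)^{-1}\big)+o_p(\tau).$$

The two sums have variances $J_i$ and $J_{n+j}$, and the final shift cancels $\kappa$. This proves (i).

If $\epsilon^2D\to\infty$, the remainders are $o_p(D^{-1/2})$. The sums for rows $1,\dots,k$ and for column $n$ have bounded summands and variances of order $D\to\infty$. They are independent once their $k$ common entries are removed. Lyapunov's central limit theorem proves (ii). ∎
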